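# AN ASYMPTOTIC WISHART FORMULA FOR THE PAST AND THE FUTURE OF A HIGH-DIMENSIONAL COMPLEX GAUSSIAN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The joint distribution of all the entries of the Gram matrix of a block Hankel matrix built from a complex Gaussian white noise is determined asymptotically in total variation. The number of lags is fixed, and the ratio of the number of rows to the number of columns has a limit in $(0,1)$. The approximating density is a ratio of powers of two determinants, multiplied by the Wishart exponential and by an explicit Gaussian correction. It follows that the least squares partial canonical correlations at different lags are, in total variation, independent Jacobi ensembles. It also follows that the canonical correlations between the past and the future have the same asymptotic joint law as for independent data if and only if the past and the future have length one.

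***Index Terms*—** High-dimensional time series, canonical correlation analysis, block Hankel matrix, Wishart distribution, total variation

## 1. INTRODUCTION

Classical multivariate analysis rests on Wishart's formula. When the columns of a data matrix are i.i.d. Gaussian vectors, its Gram matrix has an explicit density, from which the null distributions of the usual statistics follow. Time series analysis applies the same statistics to a matrix made of shifted copies of one sample.

Let $(y_t)$ be i.i.d. $\mathcal N_c(0,R)$ vectors of dimension $M$, with $R>0$. For an integer $p\ge1$, put
$$Y_k=(y_{k+1},\dots,y_{k+N}),\qquad S=(S_{ij})_{0\le i,j\le p},\qquad S_{ij}=Y_iY_j^*.\tag{1}$$
The least squares autoregression of order $p$ is a function of $S$. When $p=2L-1$, so are the canonical correlations between the past $(Y_0,\dots,Y_{L-1})$ and the future $(Y_L,\dots,Y_{2L-1})$. Wishart's formula fails here, even approximately. Indeed, with $u_k=y_{k+1}$ and $v_k=y_{N+k+1}$, the matrix $S$ satisfies
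$$S_{i+1,j+1}=S_{ij}+v_iv_j^*-u_iu_j^*,\qquad 0\le i,j<p.\tag{2}$$

Tieplova, Loubaton and Pastur [16] showed that, when $L$ is fixed and $ML/N\to c$, the histogram of the squared canonical correlations nevertheless has the limit found by Wachter [17] for independent data. They based whiteness tests on this fact and asked for the fluctuations of the test statistics. Behind that question lies a more basic one: what replaces Wishart's formula for a time series?

This paper answers it in the regime
$$p\ \text{fixed},\qquad M/N\to\gamma,\qquad 0<(p+1)\gamma<1.\tag{3}$$
For $p=2L-1$ this is the range $0<c<1/2$. If $(p+1)\gamma>1$, then $S$ is singular. The approximation holds in total variation, so it applies to all statistics of $S$ at once, at every scale. The matrices (1) are used as they stand, without circular modification.

We close with earlier work. For a scalar series, Daniels [6] obtained saddlepoint approximations to the joint density of finitely many serial correlations. The high-dimensional results known to us concern particular statistics: extreme singular values of block Hankel matrices [10], outlying canonical correlations [15], and quadratic whiteness statistics [9].

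The closest work is that of Bykhovskaya and Gorin [3, 4] on cointegration. They couple the eigenvalues of a circularly modified statistic with a Jacobi ensemble to within $N^{-1+\epsilon}$. That precision identifies the law at the edge, but is coarser than the eigenvalue spacing in the bulk. We borrow their idea of replacing the shift by a Haar matrix. The independence structure of a Haar matrix under successive orthogonalization goes back to [8], and to [7] for blocks. The main new step is to identify how the Haar model differs from the true one in total variation.

## 2. THE MAIN RESULT

Stack the $u_k$ and the $v_k$, $0\le k<p$, into $u,v\in\mathbb C^{pM}$, and put
$$\mathcal D=(S_{00},S_{10},\dots,S_{p0},u,v).$$
By (2), $\mathcal D$ determines $S$. It also determines the ordinary and the circular sample autocovariances of $y_1,\dots,y_{N+p}$ up to lag $p$. Densities refer to Lebesgue measure in the coordinates of $\mathcal D$, with $S_{00}$ Hermitian. Define
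$$T=(S_{ij})_{0\le i,j<p}+vv^*,\qquad A=\big[(S_{i+1,j})_{0\le i,j<p}+uv^*\big]T^{-1}.$$
Up to end terms, $A$ is the companion matrix of the fitted autoregression. Let $f_N$ be the probability density
$$f_N(\mathcal D)\propto\frac{(\det S)^{N-(p+1)M}}{(\det T)^{N+1-pM}}\exp\Big(-\mathrm{Tr}\,R^{-1}\big(S_{00}+\sum_kv_kv_k^*\big)\Big)\mathbf 1_{S>0}.\tag{4}$$
Introduce the polynomial
$$Q(x)=1-\sum_{j=1}^p\frac{\gamma(1-p\gamma)\,x^j}{(1-(p-j)\gamma)(1-(p-j+1)\gamma)},$$
and define positive numbers $\mu_k,\nu_k$ by
$$\sum_{k\ge1}\mu_k\frac{x^k}{k}=\log\frac{Q(x)}{1-x},\qquad \sum_{k\ge1}\nu_kx^k=\frac{(1-p\gamma)x}{(1-x)Q(x)}.\tag{5}$$
Finally, put
$$\Lambda_m(\mathcal D)=\prod_{k=1}^m\frac1{\mu_k\nu_k}\exp\Big(-\frac{|\mathrm{Tr}A^k|^2}{k\mu_k}-\frac{N|v^*T^{-1}A^{k-1}u|^2}{\nu_k}\Big).\tag{6}$$

**Theorem 1.** *Let $(y_t)$ be i.i.d. $\mathcal N_c(0,R)$ with $R>0$, and assume (3). Then*
$$\lim_{m\to\infty}\ \limsup_{N\to\infty}\ \big\|\mathrm{Law}(\mathcal D)-\Lambda_mf_N\,d\mathcal D\big\|_{TV}=0 .$$

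The numerator of (4) is Wishart's, and the denominator accounts for the constraint (2). The factor (6) involves the power sums of the fitted poles, and the correlations between the last samples and the first samples propagated by the fitted model. Although $\mathcal D$ has order $N^2$ coordinates, a number of these scalars independent of $N$ gives any prescribed accuracy. For $p=1$, one has $\mu_k=\nu_k=1-\gamma^k$.

The correction cannot be dropped. We shall see that the limit law of $\mathrm{Tr}A$ is Gaussian, with variance $1-\mu_1$ under $f_N$ and $\mu_1(1-\mu_1)$ under the true law, where $0<\mu_1<1$.

The statement is invariant under $y_t\mapsto R^{-1/2}y_t$, so we take $R=I$ from now on.

## 3. PROOF

### 3.1. Background on Gaussian and Haar matrices.

Put $n=N+1$. The letter $K$ denotes constants depending only on $p$ and $\gamma$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $|\cdot|$ is a Euclidean norm. An event has *overwhelming probability* if its complement is exponentially unlikely in $n$. The $e_j$ are the canonical row vectors, $e=e_n$, and $\Pi$ is the cyclic shift $e_j\Pi=e_{j-1}$.

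**(a) Conditioning.** Consider a standard Gaussian block Hankel matrix $\mathbf W$ with $l\le p+1$ block rows and $n+O(1)$ columns. By [10], the extreme eigenvalues of $\mathbf W\mathbf W^*/n$ tend to $(1\pm\sqrt{l\gamma})^2$. By Gaussian concentration, they lie in $[K^{-2},K^2]$ with overwhelming probability. Such bounds persist when wrap-around columns are added.

On that event, the projection onto the row space is $\chi((\mathbf W^*\mathbf W/n)^{1/2})$, where $\chi(x)=\min(Kx,1)$. In Frobenius norm, this is an $O(n^{-1/2})$-Lipschitz function of the samples [1]. This version is understood whenever concentration is applied to a projection.

**(b) The circular model.** Let $W$ be $M\times n$ with i.i.d. $\mathcal N_c(0,1/n)$ entries, and let $P$ project onto the rows of $p$ consecutive blocks $W\Pi^j$. The law of $P$ is invariant under conjugation by unitaries that are diagonal in the Fourier basis, and by the modulation $\mathrm{diag}(e^{2\pi ij/n})$.

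Let $F$ be a fixed word in $P$ and $\Pi^{\pm1}$, of total exponent $\kappa$ in $\Pi$. Modulation gives $\mathbb EF_{ij}=0$ unless $e_i\Pi^\kappa=e_j$. Shift invariance gives $\mathbb EF_{ii}=\mathbb E\,\mathrm{Tr}F/n$, and (a) gives $\mathrm{Var}F_{ij}=O(1/n)$.

Finitely many distinct conjugates $\Pi^{-j}W^*W\Pi^j$ are asymptotically free [16, Lemma 1]. The shifts may depend on $n$, as one sees by taking subsequences. Consequently, normalized traces of words in shifted copies of $P$ have the same limits as if the blocks $W\Pi^j$ were independent.

**(c) Haar matrices** [5, 11, 12]. Let $V$ be Haar distributed on $U(n)$.

- An $a\times b$ corner $\Psi$, with $a+b\le n$, has density proportional to $\det(I-\Psi\Psi^*)^{n-a-b}$ on $\{\|\Psi\|<1\}$.
- One has $\mathbb E|\mathrm{Tr}V^k|^2\le k$. The ordered eigenangles satisfy $\max_j|\theta_j-2\pi j/n|=o_P(n^{-1}\log^2n)$.
- A function that is 1-Lipschitz for $\|\cdot\|_2$ has sub-Gaussian fluctuations of order $n^{-1/2}$. The Laplacian for this metric has spectral gap at least $n$.
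- A moment of $l$ entries and $l$ conjugate entries is a sum over permutations $\sigma,\tau$ matching the row and the column indices. The weight is $n^{-l}(\mathbf 1_{\sigma=\tau}+O(1/n))$ (Weingarten's formula).

**(d) Gaussian analysis** [14, Ch. 1]. The Gaussian divergence $\delta$ is the adjoint of the gradient. It is bounded from the Hilbert-valued Sobolev space $\mathbb D^{k+1,q}$ to $\mathbb D^{k,q}$, $1<q<\infty$, with a constant depending only on $k$ and $q$ (Meyer's inequality). For Hilbert-valued polynomials of bounded degree, each of these norms is at most a dimension-free multiple of the $L^2$ norm.

### 3.2. The main steps of the proof of the Theorem.

The first step makes the shift a parameter. Given $V\in U(n)$, draw $Y_0,v_0,\dots,v_{p-1}$ with independent standard complex Gaussian entries, and define recursively
$$Z_k=(Y_k,v_k),\qquad (Y_{k+1},u_k)=Z_kV,\qquad 0\le k<p.\tag{7}$$
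Identity (2) holds because $V$ is unitary. Let $\mathbb P_V$ be the resulting law of $\mathcal D$. The law we seek is $\mathbb P_\Pi$. In the next three propositions, $V$ is Haar and independent of $(Y_0,v)$.

**Proposition 1.** *The mixture $\mathbb E\,\mathbb P_V$ has density $f_N$.*

The second step determines what the data reveal about $V$. Put $g_k=\sqrt n\,eV^ke^*$ and $\mathcal F=\sigma(Y_0,\dots,Y_p,u,v)$.

**Proposition 2.** *Fix $m$. Conditionally on $\mathcal F$, the variables*
$$\frac{\mathrm{Tr}V^k-\mathrm{Tr}A^k}{\sqrt{k\mu_k}},\qquad\frac{g_k-\sqrt n\,v^*T^{-1}A^{k-1}u}{\sqrt{\nu_k}}\quad(k\le m),\qquad\det V$$
*converge in law, in probability, to independent variables. The last is uniform on the circle, and the others are $\mathcal N_c(0,1)$. Unconditionally, $\mathrm{Tr}V^k/\sqrt k$, $g_k$ and $\det V$ have the same joint limit.*

The third step, which is the main one, shows that these variables are all that matters about $V$. Note that $\mathrm{Tr}V^k$ and $g_k$ vanish at $V=\Pi$ for $0<k<n$. Put
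$$\omega(V)=\mathbf 1_{|\arg(\det V/\det\Pi)|\le\epsilon}\exp\Big(-\frac1\epsilon\sum_{k\le m}\Big(\frac{|\mathrm{Tr}V^k|^2}k+|g_k|^2\Big)\Big),\qquad \mathbb P^\omega=\frac{\mathbb E[\omega\,\mathbb P_V]}{\mathbb E\omega}.$$

**Proposition 3.** $\displaystyle\lim_{m\to\infty}\limsup_{\epsilon\to0}\limsup_{N\to\infty}\|\mathbb P^\omega-\mathbb P_\Pi\|_{TV}=0.$

*Proof of Theorem 1.* By Proposition 1, $\mathbb P^\omega$ has density $f_N\,\mathbb E[\omega\mid\mathcal D]/\mathbb E\omega$. For $\xi\sim\mathcal N_c(0,\mu)$,
$$\mathbb Ee^{-|a+\xi|^2/\epsilon}=\frac{\epsilon}{\mu+\epsilon}e^{-|a|^2/(\mu+\epsilon)}.$$
Proposition 2 therefore shows that $\mathbb E\omega$ has a positive limit. It also shows that $\mathbb E[\omega\mid\mathcal D]/\mathbb E\omega$ is within $o(1)$ in $L^1$ of $(1+\epsilon)^{2m}$ times (6), with $\mu_k+\epsilon,\nu_k+\epsilon$ in place of $\mu_k,\nu_k$. As $\epsilon\to0$, that function tends to $\Lambda_m$ uniformly in $\mathcal D$ and $N$. Proposition 3 completes the proof. ∎

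Dividing characteristic functions in Proposition 2 shows that, under $f_N$, the variables $\mathrm{Tr}A^k/\sqrt k$ and $\sqrt N\,v^*T^{-1}A^{k-1}u$ are asymptotically independent Gaussians of variances $1-\mu_k$ and $1-\nu_k$. The weight (6) multiplies these variances by $\mu_k$ and $\nu_k$. This justifies the comment in Section 2.

### 3.3. The density in the Haar model.

We prove Proposition 1. Let $d_k$ be the Gram determinant of the rows of $Y_0,\dots,Y_k$. Let $\tau_k$ be that of $Z_0,\dots,Z_{k-1}$, with $\tau_0=1$.

Condition on $Y_0,v,Z_0V,\dots,Z_{k-1}V$. Then $Z_k$ is known, and $V$ is a Haar isometry from the orthogonal complement of $Z_0,\dots,Z_{k-1}$ onto that of their images. The next coordinates $(S_{k+1,0},u_k)$ are the scalar products of $Z_kV$ with the $M+1$ rows formed by $(Y_0,0)$ and $e$.

Project $Z_k$ onto the first complement, and these $M+1$ rows onto the second. The projected families have Gram determinants $\tau_{k+1}/\tau_k$ and $d_k/\tau_k$. Thus $(S_{k+1,0},u_k)$ is an affine image of an $M\times(M+1)$ corner $\Psi$ of a Haar matrix of size $n-kM$. The Jacobian is $(\tau_{k+1}/\tau_k)^{M+1}(d_k/\tau_k)^M$, and a Schur complement gives
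$$\det(I-\Psi\Psi^*)=\frac{d_{k+1}/d_k}{\tau_{k+1}/\tau_k}.$$
The condition $\|\Psi\|<1$ means that the Gram matrix of $Y_0,\dots,Y_{k+1}$ is positive definite. In particular, by induction, all these determinants are almost surely nonzero. By (c), the conditional density is a constant times
$$\frac{d_{k+1}^{\,N-(k+2)M}\ \tau_{k+1}^{-(n-(k+1)M)}}{d_k^{\,N-(k+1)M}\ \tau_k^{-(n-kM)}}.$$
The density of $(S_{00},v)$ is proportional to $d_0^{N-M}e^{-\mathrm{Tr}S_{00}-|v|^2}$. The product telescopes to (4), since $d_p=\det S$ and $\tau_p=\det T$. ∎

### 3.4. The conditional central limit theorem.

Let $\mathbf Z$ be the stack of $Z_0,\dots,Z_{p-1}$, let $P$ project onto its rows, and put $V_0=PV$. This matrix is $\mathcal F$-measurable. Since $T=\mathbf Z\mathbf Z^*$ and $A=\mathbf ZV\mathbf Z^*T^{-1}$,
$$\mathrm{Tr}V_0^k=\mathrm{Tr}A^k,\qquad eV_0^ke^*=v^*T^{-1}A^{k-1}u.\tag{8}$$

**Lemma 1.** *For fixed $i,j\ge0$, each of*
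$$n^{-1}\mathrm{Tr}V_0^iV_0^{*j},\qquad eV_0^iV_0^{*j}e^*,\qquad eV_0^{*j}V_0^ie^*$$
*converges in probability to $\mathbf 1_{i=j}s_i$, where*
$$\alpha(x):=\sum_{k\ge0}(s_k-s_{k+1})x^k=\frac{1-p\gamma}{Q(x)}.$$

*Proof.* With probability tending to one, a change of basis fixing $e$ brings $V$ within $o(1)$ of $\Pi$ in spectral norm. This is checked at the start of Section 3.5. By (7) and (a), it then suffices to treat $V=\Pi$.

Complete $\mathbf Z$ by its $p-1$ wrap-around columns, to obtain a circular model of length $n+p-1$. Call its projection $P_c$ and its shift $\Pi_c$. Let $U$ have rows $e_{n+1},\dots,e_{n+p-1}$, and put $D=I-U^*U$. After padding $P$ with zeros, Woodbury's formula gives
$$P=D\big[P_c+P_cU^*(I-UP_cU^*)^{-1}UP_c\big]D.$$
By (b), $UP_cU^*\to p\gamma I$. Also by (b), the rows $r_k=e_n(P_c\Pi_c)^k$ and $r_kP_c$ have negligible entries at positions $1,n+1,\dots,n+p-1$. Induction gives $eV_0^k=r_k+o_P(1)$. In the same way, $V_0^ke^*=(P_c\Pi_c)^ke_{n+p-1}^*+o_P(1)$ for $k\ge1$. Moreover, $V_0-P_c\Pi_c$ has bounded rank.

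By (b), the three limits therefore have the stated form, with $s_0=1$ and
$$s_k=\lim n^{-1}\mathbb E\,\mathrm{Tr}\,(P_0P_1\cdots P_{k-1}\cdots P_1P_0).$$
Here $P_j$ projects onto the rows of independent Gaussian blocks numbered $j,\dots,j+p-1$.

Let $P_{j,i}$ project onto the last $i$ of these blocks, and put $t_i=\gamma/(1-i\gamma)$. For $i\ge1$, averaging over block $j+p$ gives
$$P_j(\mathbb EP_{j+1,i})P_j=(1-t_{i-1})P_{j,i-1}+t_{i-1}P_{j,p}+o(1).$$
Hence $s_k=\gamma\,\mathbb E\,i_{k-1}$ for the following Markov chain. It starts at $i_0=p$ and is absorbed at $0$. From $i\ge1$, it jumps to $p$ with probability $t_{i-1}$, and otherwise to $i-1$.

The expected decrease from $i\ge 1$ is $1-t_{i-1}(p-i+1)=t_{i-1}(1-p\gamma)/\gamma$. Thus $s_k-s_{k+1}=(1-p\gamma)\mathbb P(i_k=p)$, and this also holds for $k=0$. The first return to $p$ occurs at time $j\le p$ with probability $t_{p-j}\prod_{i=p-j+1}^{p-1}(1-t_i)$, which is the coefficient of $x^j$ in $1-Q$. The renewal equation gives the formula for $\alpha$. ∎

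For bounded matrices, the next lemma is contained in [13].

**Lemma 2.** *Let $H$ be Haar on $U(n')$, $n'\to\infty$. Consider finitely many words $F=\mathrm{Tr}(HD_1\cdots HD_l)$. The $D_i$ are deterministic and bounded, except that $D_l$ may instead be $\sqrt{n'}$ times a bounded matrix of rank one. Up to $o(1)$, the mixed moments of these words are those of a circular Gaussian family with*
$$\mathbb EF\overline{F'}=\mathbf 1_{l=l'}\sum_{j\bmod l}\ \prod_{i=1}^l\frac{\mathrm{Tr}D_iD'^*_{i+j}}{n'}.$$
*The variable $\det H$ is uniform and asymptotically independent of them.*

*Proof.* Unbalanced moments vanish by phase invariance. In a balanced moment, each term of Weingarten's formula is a product of traces in which matrices $D$ and $D'^*$ alternate. All Frobenius norms are $O(\sqrt{n'})$, so a trace of length $2j$ is $O(n'^j)$. Hence only $\sigma=\tau$ contributes.

A trace containing a bounded matrix is $o(n'^j)$, unless it has length two and both of its matrices are bounded. In a surviving term, $\sigma$ and $\sigma^{-1}$ must therefore preserve the succession of any two letters $H$ separated by a bounded matrix. Thus $\sigma$ pairs whole words and preserves their cyclic order. This is Wick's formula.

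Finally, replace $H$ by $e^{i\phi/n'}H$, with $\phi$ uniform on $[0,2\pi]$ and independent of $H$. The words change by $o_P(1)$, while the determinant becomes uniform and independent of $H$. ∎

*Proof of Proposition 2.* Given $\mathcal F$, we have $V=V_0+C^*HC'$, where $H$ is Haar of size $n'=n-pM$. The matrices $C,C'$ have orthonormal rows, with $C^*C=I-V_0V_0^*$ and $C'^*C'=I-V_0^*V_0$. Put $\mathcal R=(I-zV_0)^{-1}$ and $\Phi(z)=zC'\mathcal RC^*=\sum_j\Phi_jz^j$. Then
$$\det(I-zV)=\det(I-zV_0)\det(I-H\Phi),$$
$$e(I-zV)^{-1}e^*=e\mathcal Re^*+z\,(e\mathcal RC^*)\,H(I-\Phi H)^{-1}(C'\mathcal Re^*).$$

By Lemma 1, the Taylor coefficients of each of the two bracketed vectors are asymptotically orthogonal, and their squared norms have generating function $\alpha$. Likewise, $\mathrm{Tr}\,\Phi_i\Phi_j^*/n'\to\mathbf 1_{i=j}\pi_j$, where
$$\pi_j=\frac{s_{j-1}-2s_j+s_{j+1}}{1-p\gamma},\qquad \pi(x):=\sum_{j\ge1}\pi_jx^j=1-\frac{1-x}{Q(x)}.$$
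Expand in $z$ and apply Lemma 2, along subsequences on which these limits hold almost surely. The variables $(\mathrm{Tr}V^k-\mathrm{Tr}V_0^k)/k$ and $g_k-\sqrt n\,eV_0^ke^*$ are asymptotically independent Gaussians. Their variances have the generating functions
$$-\log(1-\pi(x))\qquad\text{and}\qquad\frac{x\,\alpha(x)^2}{(1-p\gamma)(1-\pi(x))}.$$
These are the series (5). Their coefficients are positive, because $\pi$ and $\alpha$ have nonnegative coefficients with $\pi_1>0$ and $\alpha(0)>0$.

Since $\det V/\det H$ is $\mathcal F$-measurable, (8) gives the conditional statement. The unconditional one is Lemma 2 with $H=V$. ∎

### 3.5. Integration by parts with dimension-free constants.

Let $\Xi$ be a standard complex Gaussian $M\times n$ matrix. For a unitary $V$ and any unit row vector $e$, put
$$X(V,e)=(X_k,x_k)_{|k|\le p}=\big(n^{-1/2}\Xi V^k\Xi^*,\ \Xi V^ke^*\big)_{|k|\le p}.$$
It takes values in the real Euclidean space $\mathcal H$ of families $(\Theta_k,\eta_k)$ with $\Theta_{-k}=\Theta_k^*$. Its law is unchanged by a simultaneous change of basis in $V$ and $e$.

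Let $\mathcal I_r$ be the partition of $\{1,\dots,n\}$ according to the value of $\lfloor(j-1)2^r/n\rfloor$, and write $e_I$ for the restriction of $e$ to a block $I$. Call $(V,e)$ *admissible* if, in some orthonormal basis,
$$V=\mathrm{diag}(e^{i(2\pi j/n+h_j)}),\qquad|h_j|\le\frac{\log^2n}n,\qquad\Big|\frac{n|e_I|^2}{|I|}-1\Big|\le n^{-1/10}\quad(I\in\mathcal I_r,\ 2^r\le\sqrt n).$$
The pair $(\Pi,e_n)$ corresponds to $h=0$ and a constant vector.

Every admissible pair is equivalent to $(V',e_n)$ with $\|V'-\Pi\|=o(1)$, uniformly. To see this, rotate each $e_I$ to a constant vector within the blocks of the finest partition above. This changes $V$ by $o(1)$. A rotation of size $o(1)$ then makes $e$ constant.

For Haar $V$, the squared moduli of the coordinates of $e$ in the eigenbasis are uniform on the simplex and independent of the eigenvalues. With (c), this shows that $(V,e)$ is admissible with probability tending to one, even with $n^{-1/8}$ in place of $n^{-1/10}$. By a cyclic relabelling that depends only on the eigenvalues, we may also require $|\sum h_j|\le\pi$.

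All the estimates below are uniform over admissible pairs.

**Lemma 3.** *With overwhelming probability, the differential $J_0$ of $\Xi\mapsto X$ satisfies $J_0J_0^*\ge K^{-1}I$.*

*Proof.* By the preceding approximation, it suffices to treat $(\Pi,e_n)$. Put $W=\Xi/\sqrt n$ and $W_k=W\Pi^{-k}$. Up to a constant factor,
$$J_0^*(\Theta,\eta)=2E+\sum_k\eta_ke\Pi^{-k},\qquad E=\sum_k\Theta_kW_k.$$
Let $U$ have the $2p+1$ rows $e\Pi^{-k}$. Then $D=I-U^*U$ projects onto an interval of coordinates. Since $\|E\|_2\le K|\Theta|$, it suffices to bound $\varepsilon=\|ED\|_2$ from below when $|\Theta|=1$.

*Step 1: reduction to an almost Toeplitz matrix.* Let $q$ project onto the common kernel of $W_0,\dots,W_{p-1}$, and $q'$ onto the intersection of this kernel with the range of $D$. Put
$$G_+=\sum_{k=1}^p\sum_{j=0}^{k-1}W_{j-k}^*\Theta_kW_j,\qquad G=iD(G_+-G_+^*)D.$$
Then $G$ is Hermitian, $\|G\|_2\le K$, and $q'Gq'=0$. Moreover,
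$$q'G=i\sum_{j=0}^{p-1}\Big(\sum_{k>j}q'W_{j-k}^*\Theta_k\Big)W_jD.$$
By (a), the stack of $W_{-1}D,\dots,W_{p-1}D$ has singular values bounded below. So each inner sum has Frobenius norm at most $K\|G\|_2$, and $q'W_{-1}^*$ is bounded below. Taking $j=p-1,\dots,0$ gives $\|\Theta_k\|_2\le K\|G\|_2$ for $k\ge1$. The definition of $E$ then controls $\Theta_0$, whence
$$1\le K(\|G\|_2+\varepsilon).\tag{9}$$

A telescoping sum gives
$$\Pi(G_+-G_+^*)\Pi^*-(G_+-G_+^*)=W^*E-E^*W.$$
View $G$ as a matrix on the interval. The squared increments along its diagonals thus sum to at most $K\varepsilon^2$.

Fix an integer $s$ and write $G=G_1+G_2$, where $G_2$ consists of the diagonals of length less than $s$. Then $G_2$ is supported on a fixed set of $2s$ coordinates. An end entry of any other diagonal $(a_j)$ has squared modulus at most $2s^{-1}\sum|a_j|^2+2s\sum|a_{j+1}-a_j|^2$. Therefore
$$\|[G_1,\Pi]\|_2^2\le K(s^{-1}+s\varepsilon^2).$$

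Cut the Fourier frequencies into $b$ nearly equal arcs, and consider the $n$ rotations of this partition. Two eigenvalues $z,z'$ of $\Pi$ are separated by a proportion at most $b|z-z'|$ of them. By averaging and Cauchy–Schwarz, there is a rotation for which the block diagonal part $G_1'$ of $G_1$ satisfies
$$\|G_1-G_1'\|_2^2\le Kb(s^{-1}+s\varepsilon^2)^{1/2}.\tag{10}$$

*Step 2: a lower bound in expectation.* Let $F$ be deterministic and Hermitian. In the Fourier basis, phase invariance gives
$$\mathbb E\|qFq\|_2^2=\sum_{i\ne j}|F_{ij}|^2\,\mathbb Eq_{ii}q_{jj}+\sum_{i,j}F_{ii}F_{jj}\,\mathbb E|q_{ij}|^2.$$
Modulation permutes the frequencies cyclically. With concentration, this gives $\mathbb Eq_{ii}q_{jj}=(1-p\gamma)^2+o(1)$. It also shows that $(\mathbb E|q_{ij}|^2)$ is circulant, with eigenvalues $n^{-1}\mathbb E\,\mathrm{Tr}(q\Pi^tq\Pi^{-t})$.

If the two windows share $l$ blocks, then (b) and conditioning on the shared blocks show that this eigenvalue is $(1-p\gamma)^2/(1-l\gamma)+o(1)$, uniformly in $t$. Hence
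$$\mathbb E\|qFq\|_2^2\ge((1-p\gamma)^2-o(1))\|F\|_2^2.$$

Next, $q'=q-qU^*(UqU^*)^{-1}Uq$, and the inverse is bounded with overwhelming probability. In the time basis, modulation makes distinct entries of a column of $q$ orthogonal in $L^2$. By (b), the off-diagonal ones have second moment $O(1/n)$. Thus $\mathbb E\|DFDqU^*\|_2^2\le K\|DFD\|_2^2/n$. Applying the previous bound to $DFD$, we obtain
$$\mathbb E\|q'Fq'\|_2^2\ge K^{-1}\|DFD\|_2^2.\tag{11}$$

*Step 3: uniformity.* Let $\mathcal B$ consist of the Hermitian matrices that are block diagonal for one of the $n$ partitions, or are supported on the $2s$ coordinates above. Put
$$\mathcal E(F,F')=\mathrm{Tr}(Fq'F'q')-\mathbb E\,\mathrm{Tr}(Fq'F'q').$$
If $F,F'$ have rank at most $r$ and norm at most one, this is $K\sqrt{r/n}$-Lipschitz in $\Xi$. Its modulus exceeds $\varepsilon_0r$ with probability at most $2e^{-\varepsilon_0^2nr/K}$.

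Such matrices in $\mathcal B$ have an $\varepsilon_0$-net in spectral norm of size at most $(n+1)(b+1)^r(K/\varepsilon_0)^{Krn/b}$. To build it, choose the ranks of the blocks and factor each block into two rectangular contractions. Take $b$ large in terms of $\varepsilon_0$. A union bound then gives $|\mathcal E(F,F')|\le5\varepsilon_0r$ for all $r$ and all such pairs, with overwhelming probability.

We pass to Frobenius norms by a dyadic argument in the spirit of [2]. Order the eigenvalues of $F\in\mathcal B$ by decreasing modulus. Write $F=\sum_aF_a$, where $F_a\in\mathcal B$ carries those numbered $2^a,\dots,2^{a+1}-1$. The numbers $w_a=2^{a/2}\|F_a\|$ satisfy $\sum w_a^2\le3\|F\|_2^2$. The bound just proved and the trivial trace bound give
$$|\mathcal E(F_a,F'_{a'})|\le K\min\big(\varepsilon_02^{|a-a'|/2},\,2^{-|a-a'|/2}\big)w_aw'_{a'}.$$
Summing yields $|\mathcal E(F,F')|\le K\sqrt{\varepsilon_0}\|F\|_2\|F'\|_2$ for all $F,F'\in\mathcal B$.

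Apply this bound and (11) to $G_1'+G_2$, and use $q'Gq'=0$ and (10). We get
$$\|G\|_2^2\le K\sqrt{\varepsilon_0}+Kb(s^{-1}+s\varepsilon^2)^{1/2}.$$
Choose $\varepsilon_0$ small, then $b$ large, then $s$ large. Inequality (9) now bounds $\varepsilon$ from below. ∎

Put $\tilde X=X+n^{-a}\zeta$, where $\zeta$ is an independent standard Gaussian vector of $\mathcal H$.

**Lemma 4.** *For a large enough constant $a$, the total variation distance between $X$ and $\tilde X$ is $o(1)$. Moreover, let $r\in\{1,2\}$, let $\Gamma$ be an $\mathcal H^{\otimes r}$-valued polynomial of degree at most four in $(\Xi,\zeta)$, and let $\varphi\in C_c^\infty(\mathcal H)$ satisfy $|\varphi|\le1$. Then*
$$|\mathbb E\langle\Gamma,\nabla^r\varphi(\tilde X)\rangle|\le K\|\Gamma\|_{L^2}.$$

*Proof.* Let $\psi$ be a smooth cutoff of $n^{-3}(\mathrm{Tr}(J_0J_0^*)^{-1}+\|\Xi\|_2^2)$, equal to one on $[0,1]$ and to zero beyond 2. By Lemma 3, $\psi=1$ with overwhelming probability. For $w\in\mathcal H$,
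$$\mathbb E[\psi\,\partial_w\varphi(X)]=\mathbb E\big[\varphi(X)\,\delta(\psi J_0^*(J_0J_0^*)^{-1}w)\big].$$
On the support of $\psi$, all the factors and their derivatives are polynomially bounded in $n$. So the divergence is at most $n^{a_0}|w|$ for some constant $a_0$. Translating $X$ by $w$ therefore changes its law by at most $n^{a_0}|w|+o(1)$. The choice $a=a_0+2$ proves the first assertion.

Let $J$ be the differential of $\tilde X$. Then $JJ^*=J_0J_0^*+n^{-2a}I$. Hence every moment of $\|J\|$ and of $\|(JJ^*)^{-1}\|$ is bounded in $n$.

For an operator-valued function $F$, measure its $k$-th derivative by the operator norm of $w\mapsto(\partial_{i_1}\cdots\partial_{i_k}F\,w)_{i_1,\dots,i_k}$. Here the indices run over the Gaussian coordinates. These norms obey the Leibniz inequalities and are unchanged by tensoring $F$ with an identity.

Both $J$ and $J^*$ are affine in $\Xi$, and their first derivatives have norm at most $K$. Indeed, summing over the matrix units $\dot\Xi$ gives
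$$\frac1n\sum\|\Theta_k\dot\Xi V^{-k}\|_2^2=\|\Theta_k\|_2^2,\qquad\frac1n\sum\|\dot\Xi V^kw^*\|_2^2=\frac Mn\|w\|_2^2.$$
It follows that $J^+=J^*(JJ^*)^{-1}$ and its first two derivatives have bounded moments in these norms.

Integration by parts turns the expectation in the lemma into $\mathbb E[\varphi\,\delta(J^+\Gamma)]$ if $r=1$, and into
$$\mathbb E\big[\varphi\,\delta\big(J^+\delta((J^+\otimes I)\Gamma)\big)\big]$$
if $r=2$. By Hölder's inequality and (d), both are at most $K\|\Gamma\|_{\mathbb D^{2,8}}\le K\|\Gamma\|_{L^2}$. ∎

The next lemma says that $X$ is insensitive to perturbations of $V$ which oscillate rapidly in frequency. For matrices $B_k$ with $B_{-k}=B_k^*$, put $\Gamma_B=(n^{-1/2}\Xi B_k\Xi^*,\ \Xi B_ke^*)_{|k|\le p}$.

**Lemma 5.** *Suppose that $4^s\le\sqrt n$ and that the $B_k$ are block diagonal for $\mathcal I_{2s}$. Write $B_{k,I}$ for the restriction of $B_k$ to $I$. For $\varphi$ as in Lemma 4,*
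$$|\mathbb E\langle\Gamma_B,\nabla\varphi(\tilde X)\rangle|\le K\sqrt n\sum_k\Big[2^{-s/2}\|B_k\|_2+\Big(\sum_{I\in\mathcal I_s}\frac{|\mathrm{Tr}B_{k,I}|^2}{|I|}\Big)^{1/2}\Big].$$

*Proof.* Admissibility gives $|B_ke^*|\le K2^{-s}\|B_k\|_2$, so Lemma 4 handles the vector components. Let $\Gamma$ consist of the matrix components. Then $\|\Gamma\|_{L^2}\le K\sqrt n\sum\|B_k\|_2$.

Let $\mathcal G$ be the group of unitaries that are block diagonal for $\mathcal I_s$ and fix every $e_I$. It acts on $\Xi$ by right multiplication. The average $\bar\Gamma$ of $\Gamma$ over $\mathcal G$ is obtained by replacing each $B_{k,I}$ by a matrix with two eigenvalues. These are $a_I=e_IB_{k,I}e_I^*/|e_I|^2$ on $e_I$, and $(\mathrm{Tr}B_{k,I}-a_I)/(|I|-1)$ on its orthogonal complement. The finer block structure and Cauchy–Schwarz give $|a_I|\le K2^{-s/2}\|B_{k,I}\|_2$. So Lemma 4 gives the required bound for $\bar\Gamma$.

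Let $\partial_j$ be the derivations attached to an orthonormal basis of the Lie algebra of $\mathcal G$. They are skew-adjoint in $L^2$ and preserve degrees. By (c), the operator $-\sum\partial_j^2$ has spectral gap at least $n2^{-s}/K$. Hence there is a quadratic polynomial $\Gamma'$ with
$$\Gamma-\bar\Gamma=-\sum_j\partial_j^2\Gamma',\qquad\sum_j\|\partial_j\Gamma'\|_{L^2}^2\le K2^sn^{-1}\|\Gamma\|_{L^2}^2.$$
Integrating by parts,
$$\mathbb E\langle\Gamma-\bar\Gamma,\nabla\varphi(\tilde X)\rangle=\mathbb E\Big\langle\sum_j\partial_j\Gamma'\otimes\partial_jX,\ \nabla^2\varphi(\tilde X)\Big\rangle.$$

An element $\Omega$ of the Lie algebra satisfies $\Omega e^*=0$. It therefore moves $X$ by $(n^{-1/2}\Xi[\Omega,V^k]\Xi^*,\ \Xi[\Omega,V^k]e^*)_k$. The eigenvalues of $V$ in one block lie within $K2^{-s}$ of each other. So this linear map of $\Omega$ has norm at most $K2^{-s}\sqrt n(1+\|\Xi\|^2/n)$.

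By Hölder's inequality and (d), the tensor above has $L^2$ norm at most $K2^{-s/2}\|\Gamma\|_{L^2}$. Lemma 4 with $r=2$ concludes. ∎

### 3.6. From the Haar matrix to the shift.

We prove Proposition 3. Fix $V$ in the event of probability $1-o(1)$ described before Lemma 3, and choose its eigenbasis so that $e$ has nonnegative coordinates. We deform $(\Pi,e_n)$ into $(V,e)$, bounding the derivative of $\mathbb E\varphi(\tilde X)$ along the way.

*Moving the vector.* Keep the eigenvalues at the roots of unity. Let $e^{(r)}$ be nonnegative and constant on each block $I\in\mathcal I_r$, with $|e^{(r)}_I|=|e_I|$. Then $e^{(0)}$ is constant, and $e^{(r)}=e$ once $2^r\ge n$.

For $2^r<n$, pass from $e^{(r)}$ to $e^{(r+1)}$ by a plane rotation of angle $\phi_I$ in each block $I\in\mathcal I_r$. The intermediate pairs are admissible. Indeed, if $2^{r+1}\le\sqrt n$, all coordinates remain $n^{-1/2}(1+O(n^{-1/8}))$. Otherwise the relevant block norms do not change.

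Let $\Omega$ generate the rotation. Rotating the vector is equivalent in law to conjugating the unitary. Hence the derivative is $\mathbb E\langle\Gamma_B,\nabla\varphi\rangle$ with $B_k=[\Omega,\Pi^k]$. These matrices are block diagonal for $\mathcal I_r$, have zero trace on each block, and satisfy $\|B_k\|_2\le K2^{-r}\|\Omega\|_2$. Lemma 5 with $s=\lfloor r/4\rfloor$ bounds the change in total variation by $K2^{-r/8}b_r$, where
$$b_r=\sqrt n\,2^{-r}\Big(\sum_{I\in\mathcal I_r}\phi_I^2\Big)^{1/2}.$$

*Moving the eigenvalues.* Now take $V_t=\mathrm{diag}(e^{i(2\pi j/n+th_j)})$, $0\le t\le1$. The derivative corresponds to $B_k=ik\,\mathrm{diag}(h)V_t^k$.

Put $\hat h_l=\sum_jh_je^{2\pi ijl/n}$ for $-n/2<l\le n/2$. Write $h=\sum_rh^{(r)}$, where $h^{(0)}$ is constant and $h^{(r)}$ contains the frequencies $2^{r-1}\le|l|<2^r$. For $r\ge1$ and any interval $I$, summing geometric series gives
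$$\Big|\sum_{j\in I}h_j^{(r)}\Big|\le K2^{-r/2}\sqrt n\,|h^{(r)}|.$$
The entries of $V_t^k$ vary by $O(2^{-s})$ on a block of $\mathcal I_s$. Lemma 5 with $s=\lfloor r/4\rfloor$ therefore bounds the contribution of $h^{(r)}$ by $K2^{-r/8}\sqrt n|h^{(r)}|$. This bound also holds for $r=0$.

The terms with $2^r>\sqrt n$ sum to $o(1)$, because $\sqrt n|h|\le\log^2n$. For the others, use Parseval's identity and
$$\mathrm{Tr}V^l=il\,\hat h_l+O(l^2n^{-1}\log^4n),\qquad l\neq0.$$
Up to $o(1)$ and a constant factor, we may thus replace $\sqrt n|h^{(r)}|$ by
$$a_0=|\arg(\det V/\det\Pi)|,\qquad a_r=\Big(\sum_{2^{r-1}\le l<2^r}\frac{|\mathrm{Tr}V^l|^2}{l^2}\Big)^{1/2}\quad(r\ge1).$$

*Recovering the data.* Take $\Xi=Z_0$ in (7). Then
$$Z_kV=\Xi V^{k+1}+\sum_{i<k}(v_{i+1}-u_i)\,eV^{k-i}.$$
Consequently $v_0=x_0$, $S_{00}=\sqrt nX_0-x_0x_0^*$, and
$$u_k=x_{k+1}+n^{-1/2}\sum_{i<k}g_{k-i}(v_{i+1}-u_i),\tag{12}$$
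$$S_{k+1,0}=\sqrt nX_{k+1}+\sum_{i<k}(v_{i+1}-u_i)x_{i-k}^*-u_kx_0^*.$$
The vectors $v_1,\dots,v_{p-1}$ are independent of $X$. Given these vectors, the map from $X$ to $\mathcal D$ depends on $V$ only through the affine bijection (12).

Join this bijection to the identity by replacing $g$ with $tg$. Pulled back to $\tilde X$, its velocity is a polynomial of degree one. Its $L^2$ norm, averaged over $v$, is at most $K\sum_{k\le p}|g_k|$. Lemma 4 bounds the resulting change of law by the same quantity. Altogether,
$$\|\mathbb P_V-\mathbb P_\Pi\|_{TV}\le K\Delta+o(1),\qquad\Delta=\sum_{r\ge0}2^{-r/8}(a_r+b_r)+\sum_{k=1}^p|g_k|,\tag{13}$$
where $b_r=0$ if $2^r\ge n$.

*Averaging over $V$.* By (c), $\mathbb Ea_r^2\le K$. The proportion of $|e_I|^2$ carried by one half of $I$ is a Beta variable of variance $O(1/|I|)$. Hence $\mathbb E\phi_I^2\le K/|I|$ and $\mathbb Eb_r^2\le K$.

Consider the signed measure that gives mass $\sqrt n(|e_{\{j\}}|^2-1/n)$ to $2\pi j/n$. It is independent of the eigenvalues. Tested against finitely many piecewise continuous functions, it converges to a Gaussian white noise with its mean removed. Its $k$-th Fourier coefficient is $g_k+o_P(1)$. By the delta method, each fixed $b_r$ converges to the norm of a vector of linear functionals of that noise.

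The second moment bounds allow us to pass to the limit in $\mathbb E[\omega\Delta]/\mathbb E\omega$. In the limit, the weight $\omega$ forces $a_0\le\epsilon$. It leaves the Gaussian limits of the $\mathrm{Tr}V^k$ and the $g_k$ independent, and multiplies their variances by $\epsilon/(1+\epsilon)$ for $k\le m$.

The limiting second moments of $a_r$, $b_r$ and $g_k$ under this weight therefore remain bounded, and each tends to zero as $\epsilon\to0$ and $m\to\infty$. Dominated convergence in (13) proves Proposition 3, and with it Theorem 1. ∎

## 4. APPLICATION TO UNCORRELATEDNESS TESTING

Let $\beta_l$ be the ordered vector of canonical correlations between $Y_0$ and $Y_l$, after regression of both on $Y_1,\dots,Y_{l-1}$. The usual tests for the order of an autoregression are functions of these partial canonical correlations.

**Corollary 1.** *Under the assumptions of Theorem 1, the law of $(\beta_1,\dots,\beta_p)$ is within $o(1)$ in total variation of a product law. Under its $l$-th factor, the squared coefficients have the Jacobi density proportional to*
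$$\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_{i=1}^M(1-\lambda_i)^{N-(l+1)M},\qquad 0<\lambda_i<1.$$

*Proof.* In the Haar model, let $\mathcal F_l$ be generated by $eV^{-1},Y_0,v$ and $Z_0V,\dots,Z_{l-2}V$. It determines $\beta_1,\dots,\beta_{l-1}$. Given $\mathcal F_l$, the unrevealed part of $V$ is a Haar matrix $H$ of size $N-(l-1)M$. Choose bases of its domain and range that begin with the residual row spaces of $Z_{l-1}$ and $(Y_0,0)$. Then $\beta_l$ is the vector of singular values of the $M\times M$ corner of $H$. So the stated product law is exact in the Haar model.

It remains to show that the weight $\omega$ does not affect it. By the CS decomposition, $H=O\,\mathrm{Rot}(\beta_l)\,O'$. Here $O,O'$ are Haar on $U(M)\times U(N-lM)$, independent of each other and of $\beta_l$. The matrix $\mathrm{Rot}(\beta_l)$ consists of plane rotations with cosines $\beta_l$. Construct $V'$ with the same $O,O'$ and an independent copy $\beta_l'$.

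By concentration of each singular value and a union bound,
$$\rho=\|\mathrm{Rot}(\beta_l)-\mathrm{Rot}(\beta_l')\|\to0$$
in probability. Also $\det V=\det V'$. As functions of $(O,O')$, the differences $\mathrm{Tr}V^k-\mathrm{Tr}V'^k$ and $g_k(V)-g_k(V')$ have mean zero, by invariance under $O\mapsto e^{i\phi}O$. Their gradients are at most a constant times $\rho\sqrt n$. The spectral gap in (c) shows that they tend to zero in probability. Hence $\omega(V)-\omega(V')\to0$ in $L^1$, and so
$$\mathbb E[\omega\mid\mathcal F_l,\beta_l]-\mathbb E[\omega\mid\mathcal F_l]\to0\quad\text{in }L^1.$$
Since $\beta_l$ is independent of $\mathcal F_l$, descending induction gives $\mathbb E[\omega\mid\beta_1,\dots,\beta_p]-\mathbb E\omega\to0$ in $L^1$. Proposition 3 concludes. ∎

Every test based on these coefficients, calibrated with independent Jacobi ensembles, thus has asymptotically exact level, uniformly over rejection regions. For $L=1$, this covers both the Kolmogorov–Smirnov test and the trace test of [16]. For a longer past, the agreement with independent data observed in [16] does not extend to the joint law.

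**Corollary 2.** *Assume the hypotheses of Theorem 1 with $p=2L-1$. Let $\lambda_1,\dots,\lambda_{ML}$ be the squared canonical correlations between the past and the future. After deterministic centering, $\sum_i\log(1-\lambda_i)$ converges in law to a centered Gaussian of variance*
$$\sum_{l=1}^{2L-1}\min(l,2L-l)^2\sigma_l^2,\qquad\sigma_l^2=\log\frac{(1-l\gamma)^2}{(1-(l-1)\gamma)(1-(l+1)\gamma)}.$$
*The joint law of the $\lambda_i$ is within $o(1)$ in total variation of their law for two independent standard complex Gaussian $ML\times N$ matrices if and only if $L=1$.*

*Proof.* Let $\ell_j$ be the logarithm of the Gram determinant of $Y_0,\dots,Y_{j-1}$, with $\ell_0=0$. Shifting $j\le p$ consecutive blocks by one step multiplies their Gram determinant by $(1-P_{11})/(1-P_{nn})$. Here $P$ is the row projection of the corresponding Hankel matrix with $n$ columns. Both entries tend to $j\gamma$ by the proof of Lemma 1. Hence
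$$\xi_l:=\sum_i\log(1-\beta_{l,i}^2)=\ell_{l+1}-2\ell_l+\ell_{l-1}+o_P(1),$$
and
$$\sum_i\log(1-\lambda_i)=\ell_{2L}-2\ell_L+o_P(1)=\sum_l\min(l,2L-l)\,\xi_l+o_P(1).$$

Under the product law, $e^{\xi_l}$ is distributed as a product of independent $\mathrm{Beta}(N-lM-i+1,M)$ variables, $1\le i\le M$. The variance of $\xi_l$ therefore tends to $\sigma_l^2$, and its higher cumulants tend to zero. This proves the central limit theorem, with the centering given by the means of these Beta logarithms.

For independent matrices, the same Beta representation gives a Gaussian limit of variance
$$\log\frac{(1-L\gamma)^2}{1-2L\gamma}=\sum_l\min(l,2L-l)\,\sigma_l^2.$$
This is strictly smaller when $L\ge2$. The case $L=1$ is Corollary 1. ∎

## 5. CONCLUDING REMARKS

Theorem 1 reduces every asymptotic question about the null law of $S$ in the regime (3) to a question about an explicit density. For $L\ge2$, we have not integrated this density down to the canonical correlations themselves, and no rate in $N$ is claimed. Real or non-Gaussian observations, a growing number of lags, and the range $(p+1)\gamma\ge1$ are not covered. The averaging argument of Lemma 5 uses only the approximate symmetry between neighbouring frequencies, so it may also apply to series with a smooth spectral density.
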